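# Strong minima with measurable controls without E-dominance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give sufficient conditions for a strict strong minimum in a fixed end-point problem of Lagrange with isoperimetric and mixed constraints. The reference control is measurable and essentially bounded, and the competing controls have no common bound. The Weierstrass function need not dominate the dynamics or the isoperimetric integrands, and it may be negative off the extremal, within a stated bound. In exchange, the second variation must be positive on a cone of variations with jumps. The strong sufficiency theorem of Sánchez Licea follows from the case without jumps. We also prove a converse for normal problems with pure control constraints having independent active gradients, and with data having limits at infinity, such as polynomials in the control. For these problems, under a Legendre condition that is redundant without pointwise inequalities, our conditions characterize a quadratic growth estimate.

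**Keywords:** optimal control; strong minima; measurable controls; E-dominance; impulsive variations; quadratic growth

**Mathematics Subject Classification:** 49K15, 49N25

## 1. Introduction

This paper proves a sufficiency theorem for strong minima of a problem of Lagrange with fixed end-points, isoperimetric constraints and mixed time-state-control constraints, together with a converse for a narrower class of problems. The starting point is Theorem 2.1 of Sánchez Licea [20]. That theorem derives a strict strong minimum from the first order conditions, the Legendre–Clebsch condition, positivity of the second variation, a piecewise constant set of active indices, and hypotheses on the Weierstrass function $E_0$ near the trajectory. The function $E_0$ must be nonnegative there. Its integral must dominate the deviation of the control, the deviation of the velocity, and the excess of every isoperimetric integrand. The last two requirements are forms of the E-dominance of Hestenes [10–12]. They say that a large control is expensive in proportion to its effect, and they cannot simply be erased (Example 2.4).

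We determine what takes their place. Without dominance, a short and very large control pulse can change the state, or an isoperimetric integral, by an amount of order $d$ at a cost of order $d^2$. Such pulses belong in the second variation, where they appear as jumps with a price of their own. Theorem 2.1 replaces dominance by positivity of this extended second variation. It keeps a Legendre condition and a weakened Weierstrass condition, and it needs no constraint qualification or regularity of the active indices. It contains [20, Theorem 2.1], including its estimate.

Theorem 2.2 shows that the extension is the exact one for normal problems with regular control constraints and data having limits at infinity. Its nonnegativity is then necessary for a strong minimum. Under the Legendre condition, its positivity and a Weierstrass condition along the extremal alone are together equivalent to a growth estimate.

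The approach of [20] is also followed in [19, 21, 22]. The theories in [6, 7, 16], see also [15], allow several multipliers and in [6] state constraints, which we do not consider. The results of [6, 7, 16] concern Pontryagin or *bounded* strong minima, for which the neighbourhood may shrink as the bound on the controls grows. Ioffe [13] gives second order necessary conditions whose proofs use a minimum close to the Pontryagin type. Agrachev and Motta [1] prove strong optimality of piecewise regular extremals by means of the flow of the maximized Hamiltonian. In Example 2.3 that Hamiltonian is infinite arbitrarily near the extremal. There a bounded strong minimum persists on intervals of length less than $\pi$, while the strong minimum is lost beyond length $\pi/2$. We know of no earlier second order characterization that detects this difference for a general class of problems nonlinear in the control.

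Several tools are borrowed. The indirect method is that of McShane [14] and Hestenes [12], and the splitting of the cost is taken from [20]. Separating small from large control variations is central in [6, 7, 15]. Parametrizing a jump by an auxiliary variable goes back to [8, 18, 23], and limits of the data at infinity are used in [17]. Higher order conditions for impulsive systems affine in the unbounded control are given in [2, 3, 9].

Section 2 contains the problem, the theorems and two examples. Sections 3 and 4 contain the proofs, each preceded by auxiliary results.

## 2. The problem and the main results

Let $T=[t_0,t_1]$, let $\xi_0,\xi_1\in\mathbf R^n$, and let $R,S$ be disjoint finite index sets. Problem (P) is to minimize
$$I(z):=\int_T L(t,x(t),u(t))\,dt$$
over the pairs $z=(x,u)$, with $x\colon T\to\mathbf R^n$ absolutely continuous and $u\in L^\infty(T;\mathbf R^m)$, such that
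$$\begin{cases}\dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(t_0)=\xi_0,\quad x(t_1)=\xi_1,\\ I_i(z)\le0\ \ (i=1,\dots,k),\qquad I_j(z)=0\ \ (j=k+1,\dots,K),\\ (t,x(t),u(t))\in\mathcal A\ \text{ a.e.}\end{cases}$$
Here $I_\gamma(z):=\int_TL_\gamma(t,x(t),u(t))\,dt$ and
$$\mathcal A:=\{(t,x,u)\mid\varphi_\alpha(t,x,u)\le0\ (\alpha\in R),\ \varphi_\alpha(t,x,u)=0\ (\alpha\in S)\}.$$
Such pairs are called *admissible*. Theorem 2.1 and its proof are unchanged if the last constraint is imposed for every $t$, as in [20].

We assume that $L,L_\gamma,f,\varphi$ are measurable in $t$, twice differentiable in $(x,u)$, and bounded on bounded sets together with these derivatives. We write $\|x\|$ for the supremum norm, $*$ for transposition, and $\tilde x(t)$ for $(t,x(t),u(t))$. An admissible $z_0=(x_0,u_0)$ is a *strong minimum* if $I(z)\ge I(z_0)$ for all admissible $z$ with $\|x-x_0\|$ small. It is *strict* if equality forces $z=z_0$. We put $\Delta x:=x-x_0(t)$ and $\Delta u:=u-u_0(t)$.

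The statements use the following notions.

• Given an absolutely continuous $\rho$, an essentially bounded $\mu=(\mu_\alpha)$ and $\lambda\in\mathbf R^K$, set
$$\bar F:=L+\sum_\gamma\lambda_\gamma L_\gamma-\rho^*(t)f-\dot\rho^*(t)x,\qquad F_0:=\bar F+\mu^*(t)\varphi .$$
An admissible $z_0$, with these multipliers, is an *extremal* if $\lambda_i\ge0$ and $\lambda_iI_i(z_0)=0$ for $i\le k$, and almost everywhere
$$\mu_\alpha\ge0,\quad\mu_\alpha\varphi_\alpha(\tilde x_0)=0\ \ (\alpha\in R),\qquad F_{0x}(\tilde x_0)=0,\quad F_{0u}(\tilde x_0)=0.\tag{1}$$
These are the first order conditions of [20]. We fix an extremal and bounded representatives of $u_0,\mu,\dot\rho$. We also fix a set $T_0$ of full measure on which (1) holds and $\tilde x_0(t)\in\mathcal A$. It may be reduced by any null set.

• Let $g:=(f,L_1,\dots,L_K)$. Vectors of $\mathbf R^{n+K}$ are written $\omega=(\omega_f,\omega_1,\dots,\omega_K)$. The excess function of $g$ is
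$$E_g=(E_f,E_1,\dots,E_K):=g(t,x,u)-g(t,x,u_0(t))-g_u(t,x,u_0(t))\Delta u.$$
The function $E_0$ is obtained in the same way from $F_0$. We set $G:=E_0-\mu^*(t)\varphi$, so that $G\ge E_0$ on $\mathcal A$ for $t\in T_0$.

• Let $V(b):=(1+|b|^2)^{1/2}-1$ and $D_2(u):=\int_TV(u(t))\,dt$. We have
$$\tfrac13\min\{|b|,|b|^2\}\le V(b)\le\min\{|b|,\tfrac12|b|^2\}.\tag{2}$$

• A *weight* is a Borel function $w(t,x,u)\ge0$ that is bounded on bounded sets and vanishes when $|\Delta u|\le1$. We put $W(z):=\int_Tw(\tilde x(t))\,dt$. We denote by $e(t,x,u)$ the projection of $E_g(t,x,u)$ onto the closed ball with centre $0$ and radius $w(t,x,u)$. It is the part of $E_g$ that will be exempt from dominance.

• A *price* for $w$ is a lower semicontinuous function $h\colon T\times\mathbf R^n\times\mathbf R^{n+K}\to(-\infty,+\infty]$, convex in its last argument, such that
$$h(t,y,\omega)\le\liminf_{q\to\infty}\frac{G(\zeta_q)}{d_q\,w(\zeta_q)}\tag{3}$$
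whenever $\zeta_q=(t^q,x^q,u^q)\in\mathcal A$, $t^q\in T_0$, $d_q>0$ and
$$d_q\to0,\quad t^q\to t,\quad\frac{x^q-x_0(t^q)}{d_q}\to y,\quad w(\zeta_q)\to\infty,\quad\frac{e(\zeta_q)}{w(\zeta_q)}\to\omega .$$

• A *variation* is a quadruple $\eta=(v,a,\tau,\omega)$, where $v\in L^2(T;\mathbf R^m)$, $a\ge0$, $\tau\colon(0,1)\to T$ is nondecreasing, and $\omega\in L^\infty((0,1);\mathbf R^{n+K})$. It is *trivial* if $v=0$ and $a=0$. The number $a$ is the total mass of the impulses, and $\tau$ and $\omega$ give their times and directions. With $A:=f_x(\tilde x_0)$ and $B:=f_u(\tilde x_0)$, the state $y$ of $\eta$ is the solution of
$$y(t)=p(t)+a\int_{\{\tau\le t\}}\omega_f\,ds,\qquad p(t)=\int_{t_0}^t(Ay+Bv)\,dt'.\tag{4}$$
The state during the impulses and the first variations of the $I_\gamma$ are
$$Y(s):=p(\tau(s))+a\int_0^s\omega_f\,ds',\qquad\Lambda_\gamma(\eta):=\int_T\{L_{\gamma x}(\tilde x_0)y+L_{\gamma u}(\tilde x_0)v\}\,dt+a\int_0^1\omega_\gamma\,ds.\tag{5}$$

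• Let $S^+(t):=S\cup\{\alpha\in R\mid\mu_\alpha(t)>0\}$. Let $\mathcal C(t)$ be the cone of pairs $(y,b)$ for which $\varphi_{\alpha x}(\tilde x_0(t))y+\varphi_{\alpha u}(\tilde x_0(t))b$ is nonpositive for active $\alpha\in R$ and zero for $\alpha\in S^+(t)$. Let $\Gamma:=\{\gamma\mid I_\gamma(z_0)=0\}$. A variation is *critical* if
$$\begin{cases}y(t_1)=0,\qquad(y(t),v(t))\in\mathcal C(t)\ \text{ a.e.},\\ \Lambda_i(\eta)\le0,\ \ \lambda_i\Lambda_i(\eta)=0\ \ (i\in\Gamma,\ i\le k),\qquad\Lambda_j(\eta)=0\ \ (j>k).\end{cases}$$

• The classical and the extended *second variations* are
$$J_0''(y,v):=\int_T\{y^*F_{0xx}(\tilde x_0)y+2y^*F_{0xu}(\tilde x_0)v+v^*F_{0uu}(\tilde x_0)v\}\,dt,$$
$$Q_h(\eta):=\tfrac12J_0''(y,v)+a\int_0^1h(\tau(s),Y(s),\omega(s))\,ds.$$
The last term may be $+\infty$, and it is taken to be zero when $a=0$.

**Theorem 2.1** *Let $z_0$ be an extremal, $w$ a weight, $h$ a price for $w$, and $M\ge0$. Put*
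$$\tilde G:=G+M|\Delta x|\,(|\Delta x|+w),\qquad\mathcal E(z):=\int_T\tilde G(\tilde x(t))\,dt.$$
*Suppose that the following conditions hold for some $\delta,\epsilon>0$.*

(i) *For almost every $t$, $b^*F_{0uu}(\tilde x_0(t))b\ge0$ whenever $\varphi_{\alpha u}(\tilde x_0(t))b=0$ for all $\alpha\in S^+(t)$.*

(ii) *$Q_h(\eta)>0$ for every nontrivial critical variation $\eta$.*

(iii) *Every admissible $z$ with $\|\Delta x\|<\epsilon$ satisfies*

 a. $\tilde G(\tilde x(t))\ge0$ *a.e.;*

 b. $\mathcal E(z)\ge\delta D_2(\Delta u)$;

 c. $\mathcal E(z)\ge\delta\int_T|(E_f-e_f)(\tilde x)|\,dt$ *and* $\mathcal E(z)\ge\delta\,\big|\int_T(E_\gamma-e_\gamma)(\tilde x)\,dt\big|$ *for* $\gamma=1,\dots,K$.

*Then there are $\theta_1,\theta_2>0$ such that every admissible $z$ with $\|\Delta x\|<\theta_1$ satisfies*
$$I(z)\ge I(z_0)+\theta_2\big[\mathcal E(z)+V(W(z))+V(\|\dot x-\dot x_0\|_1)\big].\tag{6}$$
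*In particular, $z_0$ is a strict strong minimum.*

Two choices of the weight show the range of the theorem.

*No dominance.* Take $w=|E_g|$ for $|\Delta u|>1$. Then $|E_g-e|\le CV(\Delta u)$ near the trajectory. Hence (iii)(c) follows from (iii)(b) after decreasing $\delta$, however fast $f$ and the $L_\gamma$ grow in $u$.

*The theorem of* [20]. Put $D:=\max\{\int_TV(\dot x-\dot x_0)\,dt,\ D_2(\Delta u)\}$. That theorem assumes $F_{0uu}(\tilde x_0)\ge0$, and $J_0''>0$ on the nonzero elements of a cone containing all critical variations with $a=0$. For nearby admissible processes it assumes
$$E_0\ge0\ \text{ a.e.},\qquad\int_TE_0\,dt\ge\delta D,\qquad\int_TE_0\,dt\ge\delta\Big|\int_TE_\gamma\,dt\Big|.$$
Take $w=0$, $M=0$ and $h\equiv+\infty$, which is a price because no sequence qualifies in (3). Conditions (i), (ii), (iii)(a) and (iii)(b) follow at once. Moreover, $|E_f|\le C|\Delta u|^2$ where $|\Delta u|\le1$, and $|E_f|\le|\dot x-\dot x_0|+C|\Delta u|$ elsewhere. Since $|b|\le1+V(b)$, this gives $\int_T|E_f|\,dt\le CD$, and hence (iii)(c). Finally $\mathcal E\ge\delta D$, so (6) yields the estimate of [20], with no hypothesis on the active indices.

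For the converse we make three assumptions. Put $\hat g:=(L,g)$ and
$$\Lambda(\eta):=\big(y(t_1),(\Lambda_\gamma(\eta))_{\gamma\in\Gamma}\big)\in\mathbf R^N,\qquad N:=n+|\Gamma|.$$

**(A1)** The function $\varphi$ depends only on $u$, and so defines a closed, possibly unbounded, control set $U$. For almost every $t$, the gradients of the constraints active at $u_0(t)$, equalities included, are linearly independent.

**(A2)** The weight depends only on $u$. There are $\epsilon_0,c_0>0$ and $\varrho\ge1$ such that, on the tube $\mathcal T:=\{(t,x)\mid|\Delta x|\le\epsilon_0\}$ and for $u\in U$ with $|u|\ge\varrho$,
$$|u|\le w(u),\qquad|E_g|\le w(u),\qquad|\hat g|+|\hat g_x|+|\hat g_{xx}|\le c_0w(u).$$
Every sequence $u^j\in U$ with $|u^j|\to\infty$ has a subsequence along which $(\hat g,\hat g_x)(\cdot,\cdot,u^j)/w(u^j)$ converges uniformly on $\mathcal T$ to a continuous limit $(X,X_x)$.

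**(A3)** (Normality.) The map $\Lambda$ sends the variations with $a=0$ and $(y(t),v(t))\in\mathcal C(t)$ a.e. onto $\mathbf R^N$.

Assumption (A2) holds if $\hat g$ is a polynomial in $u$ of degree at most $r$, with $r\ge1$, whose coefficients of degree $r$ are continuous together with their $x$-derivatives. One takes $w$ to be a large multiple of $|u|^r$ for large $|u|$, and zero otherwise.

For a limit $X=(X_L,X_g)$ in (A2), put $k_X:=X_L+\sum_\gamma\lambda_\gamma X_\gamma-\rho^*(t)X_f$. Let $\Sigma$ be the set of triples $(t,\omega,\kappa)$ such that, for some such $X$,
$$k_X(t,x_0(t))=0,\qquad\omega=X_g(t,x_0(t)),\qquad\kappa^*=(k_X)_x(t,x_0(t)).$$
These triples describe the pulses that cost nothing to first order. With $\Sigma(t)$ the section at $t$ and $\min\emptyset=+\infty$, define
$$h_0(t,y,\omega):=\min\{\kappa^*y\mid(\omega,\kappa)\in\operatorname{co}\Sigma(t)\}.$$

**Theorem 2.2** *Let $z_0$ be an extremal and $w$ a weight satisfying* (A1)–(A3). *Consider the following statements.*

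(G) *There are $\theta_1,\theta_2>0$ such that $I(z)\ge I(z_0)+\theta_2[D_2(\Delta u)+V(W(z))]$ for all admissible $z$ with $\|\Delta x\|<\theta_1$.*

(W) *There is $\delta>0$ such that $G(t,x_0(t),u)\ge\delta V(u-u_0(t))$ for almost every $t$ and all $u\in U$.*

(Q) *$Q_{h_0}(\eta)>0$ for every nontrivial critical variation $\eta$.*

*Then:*

a. *If $z_0$ is a strong minimum, then $Q_{h_0}\ge0$ on the critical variations.*

b. (G) *implies* (W) *and* (Q). *If condition* (i) *of Theorem 2.1 holds, then* (W) *and* (Q) *imply* (G).

c. *If at almost every $t$ at most one active pointwise inequality has a zero multiplier, in particular if $R=\emptyset$, then* (W) *implies* (i).

d. *If $0\notin\operatorname{co}\{\omega_f\mid(\omega,\kappa)\in\Sigma(t)\}$ for all $t$, then part* (b) *remains true with $V(W(z))$ replaced by $\|\Delta x\|_2^2$ in* (G).

The first example has an arbitrary measurable reference control and a Weierstrass function that changes sign in every neighbourhood of the trajectory.

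**Example 2.3** *Let $0<l<\pi/2$, let $u_0\colon[-l,l]\to\mathbf R$ be bounded and measurable, and write $\bar u:=u-u_0(t)$. Minimize*
$$\int_{-l}^{l}\{\bar u^2-x^2+(t^2+2x)\bar u^4\}\,dt\qquad\text{subject to}\qquad\dot x=\bar u+\bar u^4,\quad x(\pm l)=0.$$

The process $(0,u_0)$ is an extremal with $\rho=0$, and $G=\bar u^2+(t^2+2x)\bar u^4$. Take $w=2u^4$ for large $|u|$, and $w=0$ otherwise. Then (A1)–(A3) and (W) hold, and $\Sigma=\{(0,\frac12,1)\}$.

If $\eta$ is critical and $Q_{h_0}(\eta)<\infty$, then $y$ vanishes at $\pm l$ and satisfies $\dot y=v$ away from $0$. At $0$ it jumps from $y_-$ to $y_+=y_-+a/2$. Therefore
$$Q_{h_0}(\eta)=\int_{-l}^l(v^2-y^2)\,dt+y_+^2-y_-^2\ \ge\ (\cot l-1)y_-^2+(\cot l+1)y_+^2,$$
with equality exactly when $\ddot y+y=0$ on both halves of the interval. By Theorem 2.2, the extremal is a strict strong minimum for $l<\pi/4$. The choice $y_-=-1$, $y_+=0$ shows that it is not a strong minimum for $l>\pi/4$. Under any fixed bound on $|u|$ larger than $\|u_0\|_\infty$, however, Theorem 2.1 with $w=0$ gives a strict strong minimum for all $l<\pi/2$.

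Now add to the original problem the mixed constraint $x\bar u^4\ge-1$, which is inactive along the extremal. On $\mathcal A$ we have $\bar u^2\le|x|^{-1/2}$ when $x<0$. Hence
$$G\ge\tfrac12\bar u^2+(t^2+2\max\{x,0\})\bar u^4\qquad(|x|\le\tfrac1{16}).$$
These two inequalities show that (iii) holds with $M=0$. They also show that a price is given by $h(0,y,\frac12)=y$ for $y\ge0$, and $h=+\infty$ elsewhere. A jump of finite price now has $0\le y_-<y_+$, so (ii) holds for all $l<\pi/2$. By Theorem 2.1, the inactive constraint restores the strong minimum on the whole range.

The theorem of [20] covers neither version, because its conclusion is false. Indeed, take $\bar u=0$ before $0$ and $\bar u=b>0$ on $[0,d]$, and return to $x(l)=0$ with a small constant $\bar u$. The cost is $db^2+O(d^2)$, while $D\ge dV(b+b^4)$, and $b$ is arbitrary.

**Example 2.4** *Let $c\in\mathbf R$ and $u^\pm:=\max\{\pm u,0\}$. Minimize $\int_0^\pi(u^2-cx^2)\,dt$ subject to $\dot x=u$, $x(0)=x(\pi)=0$ and the two constraints*
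$$\int_0^\pi\{x(\sin2t\pm\sin t)+(u^\pm)^4\}\,dt=0.$$

The zero process is an extremal with zero multipliers. Take $w=u^4$ for $|u|>1$. Then (A1)–(A3) and (W) hold, and each $\Sigma(t)$ consists of the directions $(0,1,0)$ and $(0,0,1)$, with $\kappa=0$. The critical variations of finite price correspond to the functions $y=\sum y_j\sin jt$ in $H_0^1(0,\pi)$ with $y_2\le-|y_1|$, and $a=-\pi y_2$. For them
$$Q_{h_0}=\frac\pi2\sum_j(j^2-c)y_j^2.$$
Thus zero is a strict strong minimum for $c<5/2$, and is not a strong minimum for $c>5/2$.

The classical cone is given by $y_1=y_2=0$. All hypotheses of [20, Theorem 2.1] other than dominance of the isoperimetric integrands therefore hold for $c<9$. That hypothesis cannot be removed without enlarging the cone.

## 3. Proof of Theorem 2.1

The first lemma is a known form of lower closure, see [4]. We include its derivation.

**Lemma 3.1** *Let $\Omega$ be a bounded interval and let $b_q\rightharpoonup b$ in $L^1(\Omega;\mathbf R^r)$. Let $c_q$ be integrable functions with a common constant lower bound and $\liminf\int c_q<\infty$. Then there is an integrable $c$ with $\int c\le\liminf\int c_q$ such that, for almost every $s$, the point $(b(s),c(s))$ lies in the closed convex hull of the cluster points of $(b_q(s),c_q(s))$.*

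*Proof.* Pass to a subsequence realizing the lower limit. Then $\zeta_q:=(b_q,c_q)$ is bounded in $L^1$. The fundamental theorem on Young measures [4, 5] gives a further subsequence and probability measures $\pi_s$ with the following properties for every Carathéodory function $\psi$. If $\psi(\cdot,\zeta_q)$ is uniformly integrable, it converges weakly in $L^1$ to $s\mapsto\int\psi(s,\cdot)\,d\pi_s$. If $\psi\ge0$, then $\iint\psi\,d\pi_s\,ds\le\liminf\int\psi(s,\zeta_q)\,ds$.

Apply the first property to $\psi(s,\zeta)=\min\{1,\inf_{q\ge j}|\zeta-\zeta_q(s)|\}$ for each $j$. It follows that $\pi_s$ is carried by the cluster points. By the two properties, the barycentre of $\pi_s$ has the form $(b(s),c(s))$, with $c$ as required. □

**Lemma 3.2** *Let $\eta_q,\eta$ be variations such that $v_q\rightharpoonup v$ in $L^2$, $a_q\to a$, $\tau_q\to\tau$ a.e., and $\omega_q\to\omega$ in the weak-star topology of $L^\infty$. Let $(y_q,p_q)$ satisfy* (4) *for $\eta_q$, with an error in the first equation that tends uniformly to zero. Define $Y_q$ and $\Lambda_{\gamma q}$ from them by* (5). *Then $y_q\to y$ and $Y_q\to Y$ boundedly a.e., $y_q(t_1)\to y(t_1)$, and $\Lambda_{\gamma q}\to\Lambda_\gamma(\eta)$. If the $\tau_q$ are strictly increasing, then also $y_q\circ\tau_q\to Y$ a.e.*

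*Proof.* The functions $y_q-p_q$ are uniformly bounded. They converge to $y-p$ at $t_1$ and at every $t$ for which $\{\tau=t\}$ is null, hence outside a countable set. In the equation $\dot p_q=Ap_q+A(y_q-p_q)+Bv_q$, the forcing term thus converges weakly in $L^2$. Therefore $p_q\to p$ uniformly, and the first assertions follow. If $\tau_q$ is strictly increasing, then $\{\tau_q\le\tau_q(s)\}=(0,s]$, so $y_q(\tau_q(s))=Y_q(s)+o(1)$. □

*Proof of Theorem 2.1.* We may assume $\epsilon\le1$. Constants $C$ do not depend on the process.

*Step 1. Basic estimates.* Let $z$ be admissible with $\|\Delta x\|<\epsilon$, and put $\sigma(z):=-\sum_{i\le k}\lambda_iI_i(z)$, a sum of nonnegative terms. Since the end-points are fixed,
$$I(z)-I(z_0)=\int_T\{\bar F(\tilde x)-\bar F(\tilde x_0)\}\,dt+\sigma(z)=\mathcal K_0(z)+\int_TG(\tilde x)\,dt+\sigma(z),\tag{7}$$
where
$$\mathcal K_0(z):=\int_T\{F_0(t,x,u_0)-F_0(\tilde x_0)+F_{0u}(t,x,u_0)\Delta u\}\,dt.$$
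By (1), $|\mathcal K_0(z)|\le C\|\Delta x\|(\|\Delta x\|+\|\Delta u\|_1)$. We also have
$$g(\tilde x)-g(\tilde x_0)=g_x(\tilde x_0)\Delta x+g_u(\tilde x_0)\Delta u+E_g(\tilde x)+O\big(|\Delta x|(|\Delta x|+|\Delta u|)\big).\tag{8}$$
By (2) and (iii)(b), $\|\Delta u\|_1\le C(\mathcal E^{1/2}+\mathcal E)$. By (iii)(c), $\int_T|E_f|\,dt\le W+\mathcal E/\delta$. Hence (8) and Gronwall's inequality give
$$\|\Delta x\|+\|\dot x-\dot x_0\|_1+\|\Delta u\|_1\le C(\mathcal E^{1/2}+\mathcal E+W).\tag{9}$$
By (2) and (9), $V(\|\dot x-\dot x_0\|_1)\le C(\mathcal E+V(W))$. It suffices to prove (6) without its last term.

Suppose that this fails. Then there are admissible $z_q$ with $\|\Delta x_q\|\to0$ and
$$I(z_q)-I(z_0)<\tfrac1q\big(\mathcal E_q+V(W_q)\big),\tag{10}$$
where $\mathcal E_q:=\mathcal E(z_q)$ and $W_q:=W(z_q)$. Since $z_q\ne z_0$, (9) shows that
$$\nu_q:=(\mathcal E_q+W_q^2)^{1/2}>0.$$
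From (7), (9) and (10),
$$\mathcal E_q+\sigma(z_q)\le\tfrac1q(\mathcal E_q+W_q)+C\|\Delta x_q\|(\mathcal E_q^{1/2}+\mathcal E_q+W_q).$$
Absorbing the multiples of $\mathcal E_q$ on the right, we obtain
$$\mathcal E_q+\sigma(z_q)=o(\nu_q).\tag{11}$$
From now on we pass to subsequences without relabelling.

*Step 2. The limit variation.* Let $P_q:=\{t\mid|\Delta u_q(t)|\le1\}$ and
$$y_q:=\Delta x_q/\nu_q,\qquad v_q:=1_{P_q}\Delta u_q/\nu_q.$$
By (9) and (11), the $y_q$ are uniformly bounded. By (2) and (iii)(b),
$$\|v_q\|_2^2\le C\mathcal E_q/\nu_q^2\le C,\qquad|T\setminus P_q|\le\int_{T\setminus P_q}|\Delta u_q|\,dt\le C\mathcal E_q=o(\nu_q).\tag{12}$$

Choose $\beta_q\ge1$ with $\beta_q\to\infty$ and $\beta_q\mathcal E_q/\nu_q\to0$. Let $\Theta_q:=\{t\mid w(\tilde x_q(t))\ge\beta_q\}$. As $w(\tilde x_q)$ vanishes on $P_q$, the sets $P_q$ and $\Theta_q$ are disjoint, and
$$\int_{T\setminus\Theta_q}w(\tilde x_q)\,dt\le\beta_q|T\setminus P_q|=o(\nu_q).\tag{13}$$

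We parametrize $\Theta_q$ by its weight. Put
$$\chi_q(t):=\nu_q^{-1}\int_{\Theta_q\cap[t_0,t]}w(\tilde x_q)\,dt',\qquad a_q:=\chi_q(t_1)=W_q/\nu_q+o(1).$$
If $a_q>0$, define
$$\tau_q(s):=\min\{t\mid\chi_q(t)=a_qs\},\qquad\omega_q(s):=(e/w)(\tilde x_q(\tau_q(s))).$$
The function $\tau_q$ is strictly increasing, and for bounded measurable $\phi$,
$$a_q\int_0^1\phi(\tau_q(s))\,ds=\nu_q^{-1}\int_{\Theta_q}\phi\,w(\tilde x_q)\,dt.\tag{14}$$
In particular, for almost every $s$ we have $\tau_q(s)\in\Theta_q\cap T_0$, $\tilde x_q(\tau_q(s))\in\mathcal A$ and $|\omega_q(s)|\le1$. If $a_q=0$, take $\omega_q=0$ and any strictly increasing $\tau_q$.

By weak compactness and Helly's theorem, $(v_q,a_q,\tau_q,\omega_q)$ converges to a variation $\eta=(v,a,\tau,\omega)$ in the sense of Lemma 3.2. By (8), (9), (iii)(c) and (11)–(14),
$$\frac1{\nu_q}\int_{t_0}^t\{g(\tilde x_q)-g(\tilde x_0)\}\,dt'=\int_{t_0}^t\{g_x(\tilde x_0)y_q+g_u(\tilde x_0)v_q\}\,dt'+a_q\int_{\{\tau_q\le t\}}\omega_q\,ds+o(1).\tag{15}$$
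This holds uniformly in $t$ for the components of $f$, and at $t=t_1$ for the others. Lemma 3.2 gives
$$y_q\to y\ \text{ a.e.},\qquad y_q\circ\tau_q\to Y\ \text{ a.e.},\qquad y(t_1)=0,\qquad I_\gamma(z_q)/\nu_q\to\Lambda_\gamma(\eta)\ \ (\gamma\in\Gamma).$$
In view of (11), $\eta$ satisfies all the conditions of criticality except possibly the pointwise one.

*Step 3. We have $\nu_q\to0$.* Otherwise we may assume $\inf\nu_q>0$. Then $\|y_q\|\to0$, and $\mathcal E_q/\nu_q^2\to0$ by (11). Hence $a=1$, while $v$, $y$ and $Y$ vanish a.e. Thus $\eta$ is critical and nontrivial. Put
$$d_q:=\big(\|\Delta x_q\|+\mathcal E_q/\nu_q+1/q\big)^{1/2},\qquad c_q(s):=\frac{G}{d_q\,w}\big(\tilde x_q(\tau_q(s))\big).$$
Then $d_q\to0$ and $\|\Delta x_q\|/d_q\to0$. By (iii)(a), the $c_q$ have a common lower bound. By (14), $a_q\int c_q\le\mathcal E_q/(d_q\nu_q)\to0$.

By (3), for almost every $s$ the cluster points of $(\omega_q(s),c_q(s))$ lie in the epigraph of $h(\tau(s),0,\cdot)$, which is closed and convex. Lemma 3.1 yields $Q_h(\eta)\le0$, contrary to (ii).

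*Step 4. The variation is critical and $Q_h(\eta)\le0$.* Since $\nu_q\to0$, we may assume $u_q\to u_0$ a.e. We estimate the terms of (7) separately.

By (1) and Taylor's formula,
$$\frac{F_0(t,x_q,u_0)-F_0(\tilde x_0)}{\nu_q^2}\to\tfrac12y^*F_{0xx}(\tilde x_0)y,\qquad\frac{F_{0u}(t,x_q,u_0)}{\nu_q}\to y^*F_{0xu}(\tilde x_0)$$
boundedly a.e. Together with (12), this gives
$$\nu_q^{-2}\mathcal K_0(z_q)\to\int_T\{\tfrac12y^*F_{0xx}(\tilde x_0)y+y^*F_{0xu}(\tilde x_0)v\}\,dt.\tag{16}$$

Next put $c_q:=\nu_q^{-2}1_{P_q}G(\tilde x_q)$. By (iii)(a), $c_q\ge-M|y_q|^2$ and $\int c_q\le1$. For almost every $t$, we have $y_q(t)\to y(t)$ and $t\in P_q$ for all large $q$. Let $(b,c)$ be a cluster point of $(v_q(t),c_q(t))$. Along the corresponding subsequence,
$$\frac{E_0(\tilde x_q(t))}{\nu_q^2}\to\tfrac12b^*F_{0uu}(\tilde x_0(t))b,\qquad\frac{\varphi_\alpha(\tilde x_q(t))}{\nu_q}\to\varphi_{\alpha x}(\tilde x_0(t))y(t)+\varphi_{\alpha u}(\tilde x_0(t))b$$
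for every active index, equalities included. The nonnegative numbers $-\mu_\alpha(t)\varphi_\alpha(\tilde x_q(t))/\nu_q^2$ are therefore bounded, so the second limit vanishes when $\mu_\alpha(t)>0$. Consequently $(b,c)$ belongs to
$$\{(b,c)\mid(y(t),b)\in\mathcal C(t),\ c\ge\tfrac12b^*F_{0uu}(\tilde x_0(t))b\}.$$
This set is closed. It is convex because the difference of any two of its vectors $b$ lies in the subspace in (i). By Lemma 3.1, $(y(t),v(t))\in\mathcal C(t)$ a.e., so $\eta$ is critical, and
$$\liminf\nu_q^{-2}\int_{P_q}G(\tilde x_q)\,dt\ge\tfrac12\int_Tv^*F_{0uu}(\tilde x_0)v\,dt.\tag{17}$$

On the intermediate set, (iii)(a), (12) and (13) give
$$\nu_q^{-2}\int_{T\setminus(P_q\cup\Theta_q)}G(\tilde x_q)\,dt\ge-C|T\setminus P_q|-\frac C{\nu_q}\int_{T\setminus\Theta_q}w(\tilde x_q)\,dt\to0.\tag{18}$$

Finally,
$$\liminf\nu_q^{-2}\int_{\Theta_q}G(\tilde x_q)\,dt\ge a\int_0^1h(\tau,Y,\omega)\,ds.\tag{19}$$
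Indeed, by (iii)(a) the quantity under the lower limit lies between $-Ca_q$ and $1$. This settles the case $a=0$. If $a>0$, then by (14) it equals $a_q\int c_q'$, where $c_q'(s):=(G/(\nu_qw))(\tilde x_q(\tau_q(s)))\ge-C$. By (3) with $d_q=\nu_q$, the cluster points of $(\omega_q(s),c_q'(s))$ lie in the epigraph of $h(\tau(s),Y(s),\cdot)$. Lemma 3.1 gives (19).

By (7) and (10),
$$\mathcal K_0(z_q)+\int_TG(\tilde x_q)\,dt\le\nu_q^2/q.\tag{20}$$
Adding (16)–(19), we obtain $Q_h(\eta)\le0$.

*Step 5. The contradiction.* By (ii), $\eta$ is trivial. Hence $y=0$, $\|y_q\|_2\to0$ and $W_q=o(\nu_q)$. Also $\mathcal K_0(z_q)=o(\nu_q^2)$ by (16). Now (20) gives
$$\mathcal E_q\le\int_TG(\tilde x_q)\,dt+M\nu_q^2\|y_q\|_2^2+C\nu_qW_q\le o(\nu_q^2).$$
Thus $\nu_q^2=\mathcal E_q+W_q^2=o(\nu_q^2)$, which is impossible. This proves (6). Strictness follows from (6) and (iii)(b). □

## 4. Proof of Theorem 2.2

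Assume (A1)–(A3). A diagonal argument shows that the limits $(X,X_x)$ in (A2) form a compact set in the uniform norm. Hence $\Sigma$ is compact, and by Carathéodory's theorem so is the graph of $\operatorname{co}\Sigma(\cdot)$. It follows that $h_0$ is lower semicontinuous and convex in $\omega$.

By (A1), $\mathcal C(t)=\mathbf R^n\times C(t)$ for a convex cone $C(t)$. Let $\Pi(t)$ be the matrix whose rows are the active gradients at $u_0(t)$, and let $\Pi^+:=\Pi^*(\Pi\Pi^*)^{-1}$. For $l=1,2,\dots$, let $T_l$ be the set of $t\in T_0$ at which $\Pi^+(t)$ exists, $|\Pi^+(t)|\le l$, and every inactive constraint satisfies $\varphi_\alpha(u_0(t))\le-1/l$. These sets increase to a set of full measure.

Let $\mathcal N$ be the set of bounded measurable $v$ that satisfy $v(t)\in C(t)$ a.e. and vanish outside some $T_l$. It is a convex cone, dense in the cone of all $L^2$ selections of $C(\cdot)$.

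**Lemma 4.1**

a. *There is a Lipschitz map $c\mapsto v^c$ from $\mathbf R^N$ into $L^\infty$, with values in $\mathcal N$ vanishing outside a common $T_l$, such that $v^0=0$ and the variation with control $v^c$ and $a=0$ has $\Lambda=c$.*

b. *Let $v\in\mathcal N$ and let $c$ range over a bounded set. For small $d>0$ there are controls $u^{d,c}$ with values in $U$, depending continuously on $c$ in $L^\infty$, such that*
$$\mu^*\varphi(u^{d,c})=0\ \text{ a.e.},\qquad\|u^{d,c}-u_0-d(v+v^c)\|_\infty\le Cd^2.$$

*Proof.* (a) By (A3), the image of $\mathcal N$ under $\Lambda$ is a dense convex subset of $\mathbf R^N$, so it is all of $\mathbf R^N$. Choose $v_i^\pm\in\mathcal N$ that are mapped to plus and minus the $i$-th unit vector. Put $v^c:=\sum_i(c_i^+v_i^++c_i^-v_i^-)$, where $c_i^\pm:=\max\{\pm c_i,0\}$.

(b) Let $t\in T_l$, and let $\varphi_{\rm act}$ be the vector of constraints active at $u_0(t)$. For small $b$, the map
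$$\psi\mapsto-\Pi^+(t)\big[\varphi_{\rm act}(u_0(t)+b+\psi)-\Pi(t)(b+\psi)\big]$$
is a contraction of a small ball, uniformly in $t\in T_l$. Its fixed point $\psi(t,b)$ is measurable in $t$ and uniformly Lipschitz in $b$. It satisfies
$$|\psi(t,b)|\le C|b|^2,\qquad\varphi_{\rm act}(u_0(t)+b+\psi(t,b))=\Pi(t)b.\tag{21}$$
If no constraint is active, take $\psi=0$. For small $b\in C(t)$, the point $u_0(t)+b+\psi(t,b)$ lies in $U$, and $\mu^*(t)\varphi$ vanishes there. Choose $l$ so that $v$ and all $v^c$ vanish outside $T_l$. Use $b=d(v+v^c)(t)$ on $T_l$, and keep $u_0$ elsewhere. □

*Proof of Theorem 2.2.*

*Step 1. Sufficiency in* (b) *and* (d). Assume (W), (Q) and (i), and reduce $T_0$ so that (W) holds on it. Let $t\in T_0$, $(t,x)\in\mathcal T$ and $u\in U$. By (A1) and (1),
$$G(t,x,u)=\bar F(t,x,u)-\bar F(t,x,u_0)-F_{0u}(t,x,u_0)\Delta u,\qquad|F_{0u}(t,x,u_0)|\le C|\Delta x|.$$
For $|u|\le\varrho$ this gives
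$$|G(t,x,u)-G(t,x_0,u)|\le C|\Delta x||\Delta u|\le\tfrac\delta2V(\Delta u)+C'|\Delta x|^2.$$
For $|u|\ge\varrho$, (A2) gives $|\bar F_x(t,x_0,u)|\le Cw(u)$ and
$$G(t,x,u)=G(t,x_0,u)+\bar F_x(t,x_0,u)\Delta x+O\big(|u||\Delta x|+w(u)|\Delta x|^2\big).\tag{22}$$
Thus $\tilde G\ge\frac\delta2V(\Delta u)$ for large $M$, which proves (iii)(a) and (iii)(b). Condition (iii)(c) follows, since $e=E_g$ for $|u|\ge\varrho$, and $|E_g-e|\le|E_g|\le CV(\Delta u)$ otherwise.

It remains to check (3) for $h_0$. Take a sequence as in (3). We may assume that the quotients tend to their lower limit and are bounded above. Since $w(u^q)\to\infty$, we have $|u^q|\to\infty$, and we may assume that $u^q$ generates a limit $X$. By (W) and (22),
$$\delta V(u^q-u_0(t^q))\le G(t^q,x_0(t^q),u^q)\le Cd_qw(u^q).$$
Dividing by $w(u^q)$ gives $|u^q|/w(u^q)\to0$ and $k_X(t,x_0(t))=0$. It follows that $\omega=X_g(t,x_0(t))$ and that $\bar F_x(t^q,x_0(t^q),u^q)/w(u^q)\to\kappa^*$, with $(t,\omega,\kappa)\in\Sigma$. By (22) again, the lower limit in (3) is at least $\kappa^*y\ge h_0(t,y,\omega)$.

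Theorem 2.1 now yields (G). It also yields the estimate in (d), because $\|\Delta x\|\le\|\dot x-\dot x_0\|_1$.

*Step 2. Proof of* (c). Let $t\in T_l$ and $b\in C(t)$. Insert $u=u_0(t)+db+\psi(t,db)$ in (W), divide by $d^2$ and let $d\downarrow0$. By (21) we get $b^*F_{0uu}(\tilde x_0(t))b\ge0$. Under the hypothesis of (c), every vector of the subspace in (i) belongs to $C(t)$ or to $-C(t)$. Hence (i) holds.

In Steps 3–5 we assume that, for some $\theta,\theta',\theta''\ge0$ and all admissible $z$ with $\|\Delta x\|$ small,
$$I(z)-I(z_0)\ge\theta D_2(\Delta u)+\theta'V(W(z))+\theta''\|\Delta x\|_2^2.\tag{23}$$
For a solution $z$ of the differential equation that starts at $\xi_0$ and depends on $(d,c)$, we write
$$\Psi_d(c):=d^{-1}\big(x(t_1)-\xi_1,(I_\gamma(z))_{\gamma\in\Gamma}\big).$$

*Step 3. The Weierstrass condition.* Fix $\bar u\in U$. Let $\bar t\in T_0\cap(t_0,t_1)$ be a Lebesgue point of $\hat g(\cdot,x_0,\bar u)-\hat g(\tilde x_0)$ and of $V(\bar u-u_0)$. Use the control $\bar u$ on $[\bar t,\bar t+d]$, and elsewhere the control $u^{d,c}$ corresponding to $v=0$.

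For bounded $c$, Gronwall's inequality gives $\|\Delta x\|\le Cd$. Linearization gives $\Psi_d(c)\to c+c^0$, uniformly on bounded sets. Here $c^0$ is the value of $\Lambda$ at the variation
$$\big(0,\ 1,\ \bar t,\ g(\bar t,x_0(\bar t),\bar u)-g(\tilde x_0(\bar t))\big).$$
Apply Brouwer's theorem to $c\mapsto c-\Psi_d(c)$ on the ball of radius $|c^0|+1$. For small $d$ it gives a zero of $\Psi_d$. The inactive isoperimetric integrals change only by $O(d)$, so the resulting process is admissible, and $\sigma(z)=0$.

Off $[\bar t,\bar t+d]$ we have $\bar F(\tilde x)-\bar F(\tilde x_0)=F_0(\tilde x)-F_0(\tilde x_0)=O(d^2)$. Hence (7) gives
$$I(z)-I(z_0)=d\,G(\bar t,x_0(\bar t),\bar u)+o(d),$$
while $D_2(\Delta u)=d\,V(\bar u-u_0(\bar t))+o(d)$. Apply (23), let $\bar u$ run through a countable dense subset of $U$, and use continuity in $u$. We obtain
$$G(t,x_0(t),u)\ge\theta V(u-u_0(t))\qquad\text{for almost every }t\text{ and all }u\in U.\tag{24}$$

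*Step 4. Finitely many impulses.* Let $\eta$ be critical, with $v\in\mathcal N$. Suppose that $(0,1)$ splits into finitely many consecutive intervals $\Xi_i$, on each of which $\tau$, $\omega$ and a further function $\kappa$ take a constant value $(\tau^i,\omega^i,\kappa^i)\in\Sigma$. We claim that
$$\tfrac12J_0''(y,v)+a\int_0^1\kappa^*Y\,ds\ \ge\ \tfrac\theta2\|v\|_2^2+\tfrac{\theta'}2a^2+\theta''\|y\|_2^2.\tag{25}$$
If $a=0$, no condition is placed on $(\tau,\omega,\kappa)$, and the pulses below are omitted.

Let $X^i$ be a limit that produces $(\tau^i,\omega^i,\kappa^i)$. Given a small $d>0$, choose $u^i\in U$ with $|u^i|\ge\varrho$ and
$$w_i:=w(u^i)\ge d^{-2},\qquad|\hat g(\cdot,\cdot,u^i)/w_i-X^i|\le d^2\ \text{ on }\mathcal T.$$
Place disjoint intervals $\Theta^i\subset T$ of lengths $da|\Xi_i|/w_i$ in the order of their indices, with $\Theta^i$ within distance $\sum_j|\Theta^j|$ of $\tau^i$. Take the $u^i$ so far out that $x_0$, $\rho$ and $X^i(\cdot,x)$ differ on $\Theta^i$ from their values at $\tau^i$ by at most $d^2$, uniformly for $|x-x_0(\tau^i)|\le\epsilon_0/2$. Let $\tau_d$ be the strictly increasing map that sends each $\Xi_i$ affinely onto $\Theta^i$. Under this map $w_i\,dt=da\,ds$, and $\tau_d\to\tau$.

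For $|c|\le1$, use the control $u^i$ on $\Theta^i$ and $u^{d,c}$ elsewhere. As long as the trajectory stays in $\mathcal T$,
$$|\dot x-\dot x_0|\le C\Big(|\Delta x|+d+\sum_iw_i1_{\Theta^i}\Big).$$
For small $d$ it therefore exists on all of $T$, and $\|\Delta x\|\le Cd$. Consequently,
$$g(\tilde x)-g(\tilde x_0)=\begin{cases}w_i(\omega^i+O(d))&\text{on }\Theta^i,\\ g_x(\tilde x_0)\Delta x+d\,g_u(\tilde x_0)(v+v^c)+O(d^2)&\text{elsewhere.}\end{cases}$$
Thus (15) holds for the variation $(v+v^c,a,\tau_d,\omega)$, with $d$ in place of $\nu_q$. Applying Lemma 3.2 along sequences on which $d\to0$ and $c$ converges, we find that $\Psi_d(c)\to\Lambda(\eta)+c$ uniformly for $|c|\le1$.

Brouwer's theorem, applied to $c\mapsto c+\Lambda(\eta)-\Psi_d(c)$, gives $c_d\to0$ with $\Psi_d(c_d)=\Lambda(\eta)$. Since $\eta$ is critical, the corresponding process $z_d$ is admissible for small $d$, and $\sigma(z_d)=0$. Fix a sequence $d\to0$ and put $y_d:=\Delta x_d/d$. By Lemma 3.2, $y_d\to y$ and $y_d\circ\tau_d\to Y$ boundedly a.e.

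We compute the cost from the first equality in (7). Off the pulses, $\bar F=F_0$ along both processes. By (1) and dominated convergence, this part of the integral is $\frac12d^2J_0''(y,v)+o(d^2)$. On $\Theta^i$, the bound on $\hat g_{xx}$ in (A2) and the equality $k_{X^i}(\tau^i,x_0(\tau^i))=0$ give
$$\bar F(\tilde x_d)-\bar F(\tilde x_0)=w_i\big[k_{X^i}(\tau^i,x_d(t))+O(d^2)\big]=w_i\big[d\,(\kappa^i)^*y_d(t)+O(d^2)\big].$$
The pulses thus contribute $d^2a\int_0^1\kappa^*Y\,ds+o(d^2)$. On the other hand,
$$D_2(\Delta u_d)\ge\tfrac12d^2\|v\|_2^2+o(d^2),\qquad W(z_d)=da,\qquad\|\Delta x_d\|_2^2=d^2\|y\|_2^2+o(d^2).$$
Dividing (23) by $d^2$ proves (25).

*Step 5. General critical variations.* We show that every critical $\eta$ satisfies
$$Q_{h_0}(\eta)\ge\tfrac\theta2\|v\|_2^2+\tfrac{\theta'}2a^2+\theta''\|y\|_2^2.\tag{26}$$
We may assume $Q_{h_0}(\eta)<\infty$. If $a>0$, measurable selection gives a bounded function $\kappa$ such that, almost everywhere,
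$$(\omega,\kappa)\in\operatorname{co}\Sigma(\tau),\qquad\kappa^*Y=h_0(\tau,Y,\omega).$$

Given $j$, split $(0,1)$, up to finitely many points, into finitely many open intervals $\Xi$ of length at most $1/j$ on which $\tau$ oscillates by at most $1/j$. The mean of $(\omega,\kappa)$ over $\Xi$ lies in the convex hull of the compact set
$$\bigcup\{\Sigma(t)\mid\inf\nolimits_\Xi\tau\le t\le\sup\nolimits_\Xi\tau\}.$$
Write this mean as a finite convex combination, order its terms by their times, and subdivide $\Xi$ in proportion to the coefficients.

This gives step functions $(\tau_j,\omega_j,\kappa_j)$ with values in $\Sigma$ and with $\tau_j$ nondecreasing. They satisfy $\tau_j\to\tau$ a.e., and $(\omega_j,\kappa_j)\to(\omega,\kappa)$ in the weak-star topology. If $a=0$, this construction is omitted.

Choose $v_j\in\mathcal N$ with $v_j\to v$ in $L^2$, and let $\eta_j:=(v_j,a,\tau_j,\omega_j)$. By Lemma 3.2, $c_j:=\Lambda(\eta)-\Lambda(\eta_j)\to0$. After adding $v^{c_j}$ to $v_j$, the variation $\eta_j$ is critical, so it satisfies (25). By Lemma 3.2, $y_j\to y$ and $Y_j\to Y$ in $L^2$. Passing to the limit gives (26).

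*Step 6. Necessity in* (a), (b) *and* (d). Taking $\theta=\theta'=\theta''=0$ in (26) proves (a). Taking $\theta=\theta'=\theta_2$ and $\theta''=0$ in (24) and (26) completes the proof of (b).

For (d), take $\theta=\theta''=\theta_2$ and $\theta'=0$. Condition (W) follows from (24). If $\eta$ is critical and $Q_{h_0}(\eta)\le0$, then (26) gives $v=0$ and $y=0$ a.e., and so $p=0$. Suppose that $a>0$. By right continuity and $y(t_1)=0$, we have $\int_{\{\tau\le t\}}\omega_f\,ds=0$ for every $t\in T$. Hence $\int_{\tau^{-1}(O)}\omega_f\,ds=0$ for every Borel set $O\subset T$.

Let $\bar t$ belong to the support of the image of Lebesgue measure under $\tau$. By separation and compactness of $\Sigma$, there are a vector $\ell$ and a neighbourhood $O$ of $\bar t$ such that $\ell^*\omega_f'>0$ whenever $t\in O$ and $(\omega',\kappa')\in\operatorname{co}\Sigma(t)$. Since $Q_{h_0}(\eta)$ is finite, $\ell^*\omega_f>0$ almost everywhere on $\tau^{-1}(O)$. This set has positive measure, which is a contradiction. Hence $a=0$, and (Q) holds. □

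## 5. Conclusions

For measurable, essentially bounded reference controls, E-dominance can be replaced by positivity of a second variation that includes impulses. The sufficiency theorem allows general mixed and isoperimetric constraints and contains the strong sufficiency theorem of [20]. Under (A1)–(A3) and the Legendre condition, the resulting test is necessary and sufficient for the growth estimate (G). The examples show that its thresholds can differ from those of the classical second variation.

Two limitations remain. The converse has not been proved for state-dependent pointwise constraints or for abnormal extremals. Also, if free impulses can cancel, in the sense that $(0,\kappa)\in\operatorname{co}\Sigma(t)$ for some $t$ and $\kappa$, then (Q) and (G) both fail. In that case Theorem 2.2 gives only a necessary condition for a strong minimum.
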